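# On the critical Hölder exponent in primal regularity estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka, Fabian and Ioffe estimated the rate of surjection of a continuous mapping $F$, acting from a closed convex subset of a Banach space $X$ into a smooth Banach space $Y$, by means of a positively homogeneous approximation with bounded values. We find out when boundedness can be replaced by a continuity condition on $F$. For $Y=\ell_p$, $1<p<\infty$, the estimate holds for all $X$ and all $F$ with modulus of continuity $\omega$ if and only if $\liminf_{t\downarrow0}t^{-1/p}\omega(t)=0$. For $Y=L_q[0,1]$, $1<q<\infty$, the same is true with $p=\min\{q,2\}$. Necessity comes from a $(1/p)$-Hölder perturbation of a linear surjection, defined on a nonseparable space $\ell_1(\Gamma)$, which has an approximation of the required kind with unbounded values and is regular at no point. If $Y$ is finite dimensional or $Y=c_0$, continuity of $F$ alone is sufficient.

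**Mathematics Subject Classification.** 49J53, 49J52, 46B20, 47J05.

**Keywords.** Metric regularity, linear openness, strict prederivative, Hölder mapping, asymptotic smoothness.

## 1. Introduction

A primal regularity estimate derives linear openness of a mapping $F$ from the properties of an object that approximates its increments. In [5, Theorem 3.4], which goes back to Ioffe [9], this object is a positively homogeneous set-valued mapping $\mathcal H$. For each functional $y^*$ on the range space one asks for a direction $h$, admissible for the domain of $F$, such that $y^*$ is uniformly positive on $\mathcal H(h)$. The proof differentiates the norm of the range space. To control the remainder, the values of $\mathcal H$ are assumed to be bounded, or even relatively compact.

This assumption is a serious restriction when $F$ is not Lipschitz, and there is a good reason to suspect that it is superfluous. If both spaces are the same Hilbert space and one can take $h=y^*$, the remaining hypotheses amount to strong monotonicity of $F$. In that case continuity is enough for openness, by Minty's theorem [14].

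We show that boundedness cannot be dropped, even when the range is a separable Hilbert space. For the classical range spaces we also determine exactly how much continuity makes up for its absence. There are three main results.

(a) For every continuous $F$ satisfying the remaining hypotheses, the estimate holds modulo any closed subspace of finite codimension (Theorem 3.2).

(b) The estimate itself holds if the oscillation of $F$ is small compared with the asymptotic smoothness of some equivalent norm on the range (Theorem 3.3).

(c) If the range contains $\ell_p$, $1<p<\infty$, the estimate fails for a $(1/p)$-Hölder mapping on a nonseparable space $\ell_1(\Gamma)$ (Theorem 3.6).

For $\ell_p$, $L_q[0,1]$ and infinite-dimensional Hilbert spaces, (b) and (c) meet exactly, at the level of arbitrary moduli of continuity (Theorem 3.7). For instance, the critical Hölder exponent is $1/2$ for $\ell_2$ and for $L_4[0,1]$, while it is $1/4$ for $\ell_4$. The positive results allow an arbitrary closed convex domain in an arbitrary Banach space, as in [5].

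Section 2 contains the hypotheses and the known facts we use. The results are proved in Section 3, with comments on earlier work following the proofs. In Section 4 we compare them with those of [5] and state what remains open.

### Notation and terminology

All spaces are real. The closed unit ball and the unit sphere of $X$ are $B_X$ and $S_X$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. We put $\operatorname{cone}S=[0,\infty)S$. A mapping $\mathcal H:X\rightrightarrows Y$ is *positively homogeneous* if $\mathcal H(\lambda h)=\lambda\mathcal H(h)$ for all $\lambda>0$. We say that $Y$ *contains* $\ell_p$ if it has a subspace isomorphic to $\ell_p$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$.

## 2. Regularity

Let $X$ and $Y$ be Banach spaces, let $D\subset X$ be closed and convex, let $F:D\to Y$ be continuous, and let $\bar x\in D$. The *rate of surjection* $\operatorname{sur}F(\bar x)$ is the supremum of those $c>0$ for which there is an $\varepsilon>0$ such that

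$$B(F(x),ct)\subset F(D\cap B(x,t))\quad\text{for all }x\in D\cap B(\bar x,\varepsilon),\ 0<t<\varepsilon .$$

It is zero if there is no such $c$. We call $F$ *regular* near $\bar x$ if $\operatorname{sur}F(\bar x)>0$.

Let $\rho>0$. We say that $F$ *satisfies* $(\mathrm H_\rho)$ *at* $\bar x$ if $D$ and $F$ are as above and there are $r>0$, $\beta\ge0$ and a positively homogeneous $\mathcal H:X\rightrightarrows Y$ such that, with $D_r:=D\cap B(\bar x,r)$,

$$F(x')-F(x)\in\mathcal H(x'-x)+\beta\|x'-x\|B_Y\quad\text{for all }x,x'\in D_r, \tag{2.1}$$

$$\sup_{h\in\operatorname{cone}(D-x)\cap S_X}\ \inf_{w\in\mathcal H(h)}\langle y^*,w\rangle\ge\beta+\rho\quad\text{for all }x\in D_r,\ y^*\in S_{Y^*}. \tag{2.2}$$

No assumption is made on the values of $\mathcal H$. Both conditions persist when $r$ is decreased. We therefore always suppose that $\|F\|\le M$ on $D_r$ for some $M$.

The estimate under discussion is the following.

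**Theorem 2.1** ([5, Theorem 3.4]). *Let $F$ satisfy $(\mathrm H_\rho)$ at $\bar x$. Suppose that either the norm of $Y$ is Gâteaux smooth and the values of $\mathcal H$ are relatively compact, or the norm is Fréchet smooth and the values are bounded. Then $\operatorname{sur}F(\bar x)\ge\rho$.*

We shall use two standard tools.

**Theorem 2.2** (Density theorem; see [5, Theorem 2.4]). *Let $F:D\to Y$ be continuous and let $\rho>0$. Suppose there is an $\varepsilon>0$ such that the closure of $F(D\cap B(x,t))$ contains $B(F(x),\rho t)$ for all $x\in D\cap B(\bar x,\varepsilon)$ and $0<t<\varepsilon$. Then $\operatorname{sur}F(\bar x)\ge\rho$.*

**Theorem 2.3** (Ekeland [7]). *Let $f$ be a continuous function, bounded from above, on a nonempty complete metric space $(S,d)$, and let $c>0$. Then there is a $b\in S$ such that $f(b')-f(b)<c\,d(b',b)$ for all $b'\in S\setminus\{b\}$.*

Let $|\cdot|$ be an equivalent norm on $Y$. For $z\in Y$ and $s\ge0$ put

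$$\mu(z,s)=\inf_Z\ \sup\{|z+w|-|z| : w\in Z,\ |w|\le s\},$$

where $Z$ runs through the closed subspaces of finite codimension in $Y$. This is Milman's modulus of asymptotic smoothness [13]; see also [12]. It is nonnegative and nondecreasing in $s$.

For $1<p<\infty$, we say that $Y$ has *property* $(\mathrm S_p)$ if, for some equivalent norm and every $z\ne0$, we have $\mu(z,s)=O(s^p)$ as $s\downarrow0$. We say that $Y$ has *property* $(\mathrm S_\infty)$ if, for some equivalent norm and every $z\neq 0$, we have $\mu(z,s)=0$ for all sufficiently small $s$.

**Example 2.4.** (i) The space $\ell_p$ has $(\mathrm S_p)$. Indeed, let $Z$ consist of the sequences whose first $N$ terms vanish. Letting $N\to\infty$ gives $\mu(z,s)\le(|z|^p+s^p)^{1/p}-|z|$.

(ii) A space whose modulus of smoothness is of power type $p$ has $(\mathrm S_p)$. Take for $Z$ the kernel of a functional norming $z$. For $w\in Z$ we have $|z-w|\ge|z|$, so
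$$|z+w|-|z|\le|z+w|+|z-w|-2|z|=O(|w|^p).$$
This applies to Hilbert spaces with $p=2$, and to $L_q[0,1]$, $1<q<\infty$, with $p=\min\{q,2\}$; see [2, Appendix A].

(iii) Finite-dimensional spaces have $(\mathrm S_\infty)$, as $Z=\{0\}$ is allowed. So does $c_0$: let $Z$ consist of the vectors vanishing at those $i$ for which $|z_i|\ge|z|/2$.

(iv) If $K=\{k_1,k_2,\dots\}$ is a countable compact space, then $C(K)$ has $(\mathrm S_\infty)$. Use the norm $|f|=\sup_n(1+2^{-n})|f(k_n)|$. If $f\ne0$ attains its supremum norm at $k_m$, then $|f+w|=|f|$ for all sufficiently small $w$ vanishing at $k_1,\dots,k_m$.

## 3. Main results

### 3.1. Solvability modulo subspaces of finite codimension

Condition (2.2) does not say how far one can move in the direction $h$ without leaving $D$. Our first step is to obtain displacements of a prescribed length, in a form that allows us to take convex combinations.

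**Lemma 3.1.** *Let $F$ satisfy $(\mathrm H_\rho)$ at $\bar x$. Let $x\in D$ and $\tau>0$ be such that $\|x-\bar x\|+\tau\le r$, and let $0<c<\rho$. Then for every $y^*\in S_{Y^*}$ there is a $b\in D$ with $\|b-x\|=\tau$ such that*

$$\big\langle y^*,F((1-\lambda)u+\lambda b)-F((1-\lambda)u+\lambda x)\big\rangle\ge c\lambda\tau\quad\text{for all }u\in D_r,\ \lambda\in[0,1]. \tag{3.1}$$

*Proof.* For $a,b\in D_r$ write $a\preceq b$ if

$$\big\langle y^*,F((1-\lambda)u+\lambda b)-F((1-\lambda)u+\lambda a)\big\rangle\ge c\lambda\|b-a\|\quad\text{for all }u\in D_r,\ \lambda\in[0,1].$$

This relation is reflexive, and it is transitive by the triangle inequality. Since $F$ is continuous, the set $S=\{b\in D\cap B(x,\tau):x\preceq b\}$ is closed. It contains $x$. Theorem 2.3 gives a $b\in S$ such that

$$\langle y^*,F(b')-F(b)\rangle<c\|b'-b\|\quad\text{for all }b'\in S\setminus\{b\}. \tag{3.2}$$

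It suffices to show that $\|b-x\|=\tau$. Suppose that $\|b-x\|<\tau$. By (2.2) there is a unit vector $h\in\operatorname{cone}(D-b)$ such that $y^*\ge\beta+c$ on $\mathcal H(h)$. By (2.1) and homogeneity,

$$\langle y^*,F(u+th)-F(u)\rangle\ge ct\quad\text{whenever }t\ge0\text{ and }u,\,u+th\in D_r. \tag{3.3}$$

For small $t>0$ the point $b'=b+th$ lies in $D\cap B(x,\tau)$. As $D_r$ is convex, (3.3) yields $b\preceq b'$. Hence $b'\in S$, and the case $\lambda=1$ of $b\preceq b'$ contradicts (3.2). □

**Theorem 3.2.** *Let $F$ satisfy $(\mathrm H_\rho)$ at $\bar x$, and let $Z\subset Y$ be a closed subspace of finite codimension. Let $x\in D$ and $\tau>0$ be such that $\|x-\bar x\|+\tau\le r$. Then for every $v\in Y$ with $\|v\|<\rho$ there is an $x'\in D\cap B(x,\tau)$ such that*

$$F(x')-F(x)-\tau v\in Z.$$

*Proof.* Let $E\subset Y^*$ be the annihilator of $Z$, and let $n=\dim E$. We may assume that $n\ge1$. Choose $c\in(\|v\|,\rho)$ and then $\delta>0$ with

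$$2Mn\delta<(c-\|v\|)\tau. \tag{3.4}$$

The sphere $S_E$ has covering dimension $n-1$. Hence it has a finite cover by nonempty relatively open sets $U_i$ of diameter at most $\delta$, such that no point belongs to more than $n$ of them. Let $(\lambda_i)$ be a continuous partition of unity subordinate to this cover. Pick $\theta_i\in U_i$, and let $b_i$ be the point given by Lemma 3.1 for $y^*=\theta_i$. Define a continuous mapping $g:S_E\to D\cap B(x,\tau)$ by

$$g(\theta)=\sum_i\lambda_i(\theta)b_i .$$

Fix $\theta\in S_E$. Renumber the indices so that the nonzero weights are $\lambda_j=\lambda_j(\theta)$, $j=1,\dots,m$, where $m\le n$. Put

$$x_j=x+\sum_{i\le j}\lambda_i(b_i-x),\qquad j=0,\dots,m.$$

Then $x_0=x$ and $x_m=g(\theta)$. For each $j\geq1$ there is a convex combination $u_j\in D_r$ of $x,b_1,\dots,b_{j-1}$ such that

$$x_{j-1}=(1-\lambda_j)u_j+\lambda_jx,\qquad x_j=(1-\lambda_j)u_j+\lambda_jb_j .$$

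From (3.1), $\|\theta-\theta_j\|\le\delta$ and $\|F\|\le M$ we obtain

$$\langle\theta,F(x_j)-F(x_{j-1})\rangle\ge c\lambda_j\tau-2M\delta .$$

We add these inequalities and use (3.4) to get

$$\langle\theta,F(g(\theta))-F(x)-\tau v\rangle>0\quad\text{for all }\theta\in S_E. \tag{3.5}$$

Extend $g$ to $B_E$ by $g(s\theta)=x+s(g(\theta)-x)$ for $0\le s\le1$. For $\theta\in B_E$, let $f(\theta)\in E^*$ be the functional on $E$ defined by the vector $F(g(\theta))-F(x)-\tau v$. Identify $E^*$ with $E$ by means of an inner product. By (3.5), the linear homotopy between $f$ and the identity has no zero on $S_E$. Brouwer's degree theory then gives a $\theta\in B_E$ with $f(\theta)=0$. The point $x'=g(\theta)$ is as required. □

The last step is the familiar one from the Galerkin method for monotone operators. Partitions of unity and fixed point theorems were applied to compact sets of linear operators by Páles [15] and in the second proof of [5, Theorem 3.9]. What allows us to dispense with any bound on the difference quotients is the multiplicity of the cover. It keeps the number of error terms at most $n$, however small $\delta$ is.

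### 3.2. Asymptotically smooth ranges

Given an equivalent norm $|\cdot|$ on $Y$, put

$$\omega_x(t)=\sup\{|F(x')-F(x)|:x'\in D\cap B(x,t)\}.$$

**Theorem 3.3.** *Let $F$ satisfy $(\mathrm H_\rho)$ at $\bar x$. Suppose that, for some equivalent norm $|\cdot|$ on $Y$,*

$$\liminf_{t\downarrow0}\frac{\mu(z,2\omega_x(t))}{t}=0 \tag{3.6}$$

*for all $z\in Y\setminus\{0\}$ and all $x\in D$ near $\bar x$. Then $\operatorname{sur}F(\bar x)\ge\rho$, the rate being computed in the original norms.*

*Proof.* Decrease $r$ so that (3.6) holds for all $x\in D_r$. Fix $x_0\in D\cap B(\bar x,r/2)$, $T\in(0,r/2]$, $\delta>0$ and $v\in Y$ with $\|v\|<\rho$. The set

$$S=\big\{(x,t)\in D\times[0,T]:\ \|x-x_0\|\le t,\ \ |F(x_0)+tv-F(x)|\le\delta(1+t)\big\}$$

is closed and contains $(x_0,0)$. Give it the metric $\max\{\|x'-x\|,|t'-t|\}$ and apply Theorem 2.3, with $c=1$, to the function $(x,t)\mapsto t$. We obtain $(x,t)\in S$ such that

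$$(x',t+\tau)\notin S\quad\text{whenever }\tau>0\text{ and }\|x'-x\|\le\tau. \tag{3.7}$$

We claim that $t=T$. Suppose that $t<T$, and put $z=F(x_0)+tv-F(x)$. If $z=0$, then $(x,t+\tau)\in S$ for small $\tau>0$, contrary to (3.7). So $z\ne0$. By (3.6) there are a $\tau\in(0,T-t]$ and a closed subspace $Z$ of finite codimension such that

$$|z+w|\le|z|+\delta\tau\quad\text{for all }w\in Z\text{ with }|w|\le2\omega_x(\tau). \tag{3.8}$$

Since $\|x-\bar x\|+\tau\le r$, Theorem 3.2 is available, and we use it twice. First, apply it to the kernel of a functional that norms $v$ with respect to $|\cdot|$. This shows that $\tau|v|\le\omega_x(\tau)$. Next, apply it to $Z$. This gives an $x'\in D\cap B(x,\tau)$ with

$$w:=\tau v-(F(x')-F(x))\in Z .$$

We have $|w|\le2\omega_x(\tau)$, so by (3.8)

$$|F(x_0)+(t+\tau)v-F(x')|=|z+w|\le\delta(1+t+\tau).$$

Thus $(x',t+\tau)\in S$, which contradicts (3.7). The claim is proved.

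As $\delta$ was arbitrary, $F(x_0)+Tv$ lies in the closure of $F(D\cap B(x_0,T))$. This closure therefore contains $B(F(x_0),\rho T)$, and Theorem 2.2 completes the proof. □

**Corollary 3.4.** *Let $F$ satisfy $(\mathrm H_\rho)$ at $\bar x$. Then $\operatorname{sur}F(\bar x)\ge\rho$ in each of the following cases:*

(a) *$Y$ has $(\mathrm S_\infty)$, for instance $\dim Y<\infty$ or $Y=c_0$;*

(b) *$Y$ has $(\mathrm S_p)$ with $1<p<\infty$, and $\liminf_{t\downarrow0}t^{-1/p}\omega_x(t)=0$ for all $x\in D$ near $\bar x$.*

*Proof.* Continuity gives $\omega_x(t)\to0$ as $t\downarrow0$, so (3.6) holds in both cases. □

For a Hilbert range and a Hölder exponent above $1/2$, part (b) also follows from the argument of [5]. The exponent $1/2$ already appears, as a sufficient condition, in Browder's work on strongly $\phi$-accretive mappings [3]; see [6] for later results on this class. An argument based on uniform smoothness cannot go below $1/2$, because a modulus of smoothness is never of power type greater than $2$. Combining Brouwer's theorem with estimates on subspaces of finite codimension is an idea known from the Gorelik principle [2, Chapter 10].

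### 3.3. A nowhere regular Hölder mapping

We shall add to a linear surjection a term of size $\|x\|^{1/p}$, modeled on the Mazur map from $\ell_1$ into $\ell_p$. Near the origin this term dominates the linear part. On the other hand, each functional will hardly notice it along a suitable coordinate direction. For this purpose we split the function $|t|^{1/p}$ into Lipschitz pieces, as in Assouad's embedding [1].

Fix $1<p<\infty$. Let $\Lambda:[0,\infty)\to[0,1]$ be the continuous function that vanishes outside $(1/2,4)$, equals $1$ on $[1,2]$, and is affine on $[1/2,1]$ and on $[2,4]$. Put

$$\chi_k(t)=2^{-k/p}\Lambda(2^k|t|),\qquad k\in\mathbb Z,\ t\in\mathbb R.$$

The function $\chi_k$ is Lipschitz with constant $L_k=2^{k+1-k/p}$.

**Lemma 3.5.** *For all $t,t'\in\mathbb R$,*

$$\sum_k\chi_k(t)^p\ge\frac{|t|}2,\qquad\sum_k|\chi_k(t)-\chi_k(t')|^p\le12|t-t'|.$$

*Proof.* If $t\ne0$, choose $k$ with $1\le2^k|t|<2$. Then $\chi_k(t)^p=2^{-k}>|t|/2$, which proves the first inequality. For the second, note that

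$$|\chi_k(t)-\chi_k(t')|^p\le2^{-k}\min\{1,2^{k+1}|t-t'|\}^p\le2|t-t'| .$$

At most three of the functions $\chi_k$ are nonzero at a given point, so the sum has at most six nonzero terms. □

**Theorem 3.6.** *Let $1<p<\infty$, let $Y$ contain $\ell_p$, and let $a>0$. There are a set $\Gamma$, a linear surjection $Q$ of norm one from $X=\ell_1(\Gamma)$ onto $Y$, and a mapping $F:X\to Y$ with $F(0)=0$ such that:*

(i) *$\|(F-Q)(x)-(F-Q)(x')\|\le a\|x-x'\|^{1/p}$ for all $x,x'\in X$;*

(ii) *$F$ satisfies $(\mathrm H_1)$ at every point, with $\beta=0$ and with the same $\mathcal H$;*

(iii) *$\operatorname{sur}F(x)=0$ for every $x\in X$;*

(iv) *for some $r_0>0$, the set $F(B(0,r_0))$ is not a neighborhood of $0$.*

*If $Y$ is separable, then $\Gamma$ has the cardinality of the continuum.*

*Proof.* Choose a bounded linear operator $J:\ell_p(\mathbb Z\times\mathbb N)\to Y$ with $\|J\xi\|\ge\|\xi\|$ for all $\xi$, whose range has infinite codimension. Let $u_{k,n}$ be the images of the unit vectors. Since $p>1$,

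$$u_{k,n}\to0\ \text{ weakly as }n\to\infty,\quad\text{for each }k\in\mathbb Z. \tag{3.9}$$

Put $\Gamma=S_Y\times\mathbb N^{\mathbb Z}$, and write its elements as $\gamma=(q_\gamma,\sigma_\gamma)$. Let $e_\gamma$ be the unit vectors of $X=\ell_1(\Gamma)$, and define $Qx=\sum_\gamma x_\gamma q_\gamma$. This is a surjection of norm one.

For each fixed $k$, the sets $\Gamma_{k,n}=\{\gamma:\sigma_\gamma(k)=n\}$, $n\in\mathbb N$, form a partition of $\Gamma$. Define $G(x)=(G_{k,n}(x))_{k,n}$ by

$$G_{k,n}(x)=\Big(\sum_{\gamma\in\Gamma_{k,n}}\chi_k(x_\gamma)^p\Big)^{1/p}.$$

By Lemma 3.5 and Minkowski's inequality, $G$ maps $X$ into $\ell_p(\mathbb Z\times\mathbb N)$, and

$$\|G(x)\|^p\ge\frac{\|x\|}2,\qquad\|G(x)-G(x')\|^p\le12\|x-x'\|. \tag{3.10}$$

Set $\eta=a/(12^{1/p}\|J\|)$ and

$$F(x)=Qx+\eta JG(x).$$

Then (i) follows from (3.10).

*Proof of* (ii). Put

$$\mathcal H(h)=\{t^{-1}(F(x+th)-F(x)):x\in X,\ t>0\}.$$

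This mapping is positively homogeneous, and (2.1) holds on all of $X$ with $\beta=0$.

Let $y^*\in S_{Y^*}$ and $\varepsilon>0$. Choose $q\in S_Y$ with $\langle y^*,q\rangle\ge1-\varepsilon$. By (3.9), for every $k\in\mathbb Z$ we can choose $\sigma(k)\in\mathbb N$ so that

$$\eta L_k\,|\langle y^*,u_{k,\sigma(k)}\rangle|\le\varepsilon2^{-|k|}.$$

Let $\gamma=(q,\sigma)$. When $x$ is replaced by $x+te_\gamma$, $t>0$, only the coordinates $G_{k,\sigma(k)}$ of $G$ can change. By Minkowski's inequality, the $k$th of them changes by at most $|\chi_k(x_\gamma+t)-\chi_k(x_\gamma)|\le L_kt$. Hence

$$\langle y^*,F(x+te_\gamma)-F(x)\rangle\ge(1-\varepsilon)t-\sum_{k\in\mathbb Z}\varepsilon2^{-|k|}t=(1-4\varepsilon)t$$

for all $x\in X$ and $t>0$. Thus $y^*\ge1-4\varepsilon$ on $\mathcal H(e_\gamma)$, and (2.2) holds with $\rho=1$.

*Proof of* (iii) *and* (iv). Let $x$ have finite support $A$. For $h\in X$, denote by $h''$ the vector obtained from $h$ by replacing the coordinates in $A$ by zeros.

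Choose $r_1>0$ with $|x_\gamma|\ge2r_1$ for all $\gamma\in A$. Then choose $k_0\in\mathbb Z$ with $2^{k_0}r_1\ge4$, and put $r_2=2^{-k_0}$, so that $r_2\le r_1$. If $\|h\|\le r_2$, then

$$\chi_k(x_\gamma+h_\gamma)=0\ \ (\gamma\in A,\ k\ge k_0),\qquad\chi_k(h_\gamma)=0\ \ (\gamma\notin A,\ k<k_0).$$

Consequently, the coordinates of $G(x+h)-G(x)$ with $k\ge k_0$ coincide with those of $G(h'')$, and all other coordinates of $G(h'')$ vanish. By (3.10),

$$\|G(x+h)-G(x)\|\ge(\|h''\|/2)^{1/p}\quad\text{if }\|h\|\le r_2. \tag{3.11}$$

The sum $V$ of the range of $J$ and the span of $\{q_\gamma:\gamma\in A\}$ is a closed proper subspace of $Y$. Pick $v\in S_Y$ with $\operatorname{dist}(v,V)\ge1/2$. Suppose that

$$F(x+h)=F(x)+sv\quad\text{for some }s>0\text{ and }\|h\|\le r_2. \tag{3.12}$$

Then $sv=Qh+\eta J(G(x+h)-G(x))$. In particular $sv-Qh''\in V$, so that $s/2\le\|h''\|$. The same identity and (3.11) now give

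$$\eta(s/4)^{1/p}\le\eta(\|h''\|/2)^{1/p}\le\|sv-Qh\|\le s+\|h\|\le3\|h\|. \tag{3.13}$$

Assume that $\operatorname{sur}F(\bar x)>c>0$ for some $\bar x$. Take a finitely supported $x$ sufficiently close to $\bar x$. For all small $s>0$, equation (3.12) has a solution with $\|h\|\le s/c$. By (3.13), $\eta(s/4)^{1/p}\le3s/c$ for all such $s$. This is impossible because $p>1$, and (iii) follows.

Finally, let $x=0$, so that $h''=h$. A solution of (3.12) is nonzero, and by (3.13) it satisfies $\eta(\|h\|/2)^{1/p}\le3\|h\|$. Its norm is therefore bounded from below by a positive constant independent of $s$. For small $r_0$, the set $F(B(0,r_0))$ thus misses the ray $\{sv:s>0\}$, which proves (iv). □

By Theorem 3.2, the composition of this $F$ with the quotient map onto any nonzero finite-dimensional quotient of $Y$ has rate of surjection at least $1$ at every point. Note also that $F$ satisfies (2.1) and (2.2) with any $\beta\in(0,1)$ and $\rho=1-\beta$. For $Y=\ell_2$, boundedness of the values of $\mathcal H$ is the only hypothesis missing from the Fréchet smooth case of Theorem 2.1.

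### 3.4. The critical exponent

**Theorem 3.7.** *Let $1<p<\infty$, and let $Y$ be a Banach space that has $(\mathrm S_p)$ and contains $\ell_p$. Let $\omega$ be a modulus. Consider all Banach spaces $X$, all $\rho>0$, and all mappings $F$ into $Y$ that satisfy $(\mathrm H_\rho)$ at a point $\bar x\in X$ and obey*

$$\|F(x)-F(x')\|\le\omega(\|x-x'\|)\quad\text{for all }x,x'\in D\text{ near }\bar x. \tag{3.14}$$

*The following statements are equivalent:*

(a) *every such $F$ has $\operatorname{sur}F(\bar x)\ge\rho$;*

(b) *every such $F$ maps each neighborhood of $\bar x$ in $D$ onto a neighborhood of $F(\bar x)$;*

(c) $\liminf_{t\downarrow0}t^{-1/p}\omega(t)=0$.

*This applies to $\ell_p$, to infinite-dimensional Hilbert spaces with $p=2$, and to $L_q[0,1]$, $1<q<\infty$, with $p=\min\{q,2\}$.*

*Proof.* Corollary 3.4(b) shows that (c) implies (a). It is clear that (a) implies (b).

If (c) fails, there is an $a>0$ with $\omega(t)\ge2at^{1/p}$ for all small $t$. Take the mapping $F$ of Theorem 3.6 for this $a$. Since $t+at^{1/p}\le2at^{1/p}$ for small $t$, it obeys (3.14) near $\bar x=0$. By parts (ii) and (iv) of that theorem, (b) fails.

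The last assertion follows from Example 2.4 and the fact that $L_q[0,1]$ contains both $\ell_q$ and $\ell_2$. □

For these ranges, then, the estimate is valid for $\alpha$-Hölder mappings precisely when $\alpha>1/p$. At $\alpha=1/p$ it fails however small the Hölder constant is.

**Corollary 3.8.** *Let $K$ be a nonempty compact metric space. The estimate $\operatorname{sur}F(\bar x)\ge\rho$ holds for all Banach spaces $X$ and all mappings into $C(K)$ satisfying $(\mathrm H_\rho)$ at $\bar x$ if and only if $K$ is countable.*

*Proof.* If $K$ is countable, use Example 2.4 and Corollary 3.4(a). Otherwise $C(K)$ contains an isomorphic copy of every separable Banach space, and Theorem 3.6 applies. □

## 4. Concluding remarks and comparison of the results

Theorems 2.1 and 3.3 control the same error term in different ways. The former bounds the difference quotients of $F$ along one direction. The latter permits unbounded quotients but places the error in a subspace of finite codimension. A Fréchet smooth norm satisfies $\mu(z,s)=o(s)$ for $z\ne0$, so Theorem 3.3 contains the Fréchet smooth case of Theorem 2.1 when $F$ is Lipschitz. We do not claim that it contains the whole of that theorem, or its set-valued developments in [4].

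Corollary 3.4(a) has a consequence for approximation by linear operators. Let $X$ be reflexive, let $\dim Y<\infty$, and let $F$ be continuous near an interior point $\bar x$ of its domain. Suppose that $\mathcal T$ is a convex set of bounded linear operators such that $T(B_X)\supset(\beta+\rho)B_Y$ for all $T\in\mathcal T$, and that (2.1) holds with $\mathcal H(h)=\{Th:T\in\mathcal T\}$. For $y^*\in S_{Y^*}$, separate the set $\{T^*y^*:T\in\mathcal T\}$ from the open ball of radius $\beta+\rho$ in $X^*$, as in [5, Proposition 3.7]. This gives (2.2), and hence $\operatorname{sur}F(\bar x)\ge\rho$. So for finite-dimensional ranges and interior points, the theorem of Fabian and Preiss [8], in the form of [5, Theorem 3.8], does not require $\mathcal T$ to be bounded.

Open mapping theorems for continuous mappings that need not be Lipschitz are also known in terms of pseudo-Jacobians. See [11] for finite-dimensional spaces and [10, Theorem 3.1] for Banach spaces. The latter result assumes a chain rule for the composition of $F$ with distance functions. No such assumption is made in Theorem 3.3.

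Two questions remain open here. First, the domain in Theorem 3.6 is neither separable nor reflexive. The necessity of (c) in Theorem 3.7 therefore concerns the class of all Banach spaces $X$, and we do not know whether it persists for separable or for reflexive $X$. Second, continuity alone suffices for ranges with $(\mathrm S_\infty)$, and it does not suffice for ranges containing some $\ell_p$, $1<p<\infty$. We do not know whether it can suffice for an infinite-dimensional reflexive range.
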